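# Committed Budgets in Restless Bandits: Longer Windows Can Be Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible budget lets a restless bandit planner move resources between the rounds of a window of length $F$. Rodriguez-Diaz et al. (2023) formulate this problem with one budget variable per round. We show that fixing these variables when the window opens, as a published staffing schedule does, can make long windows worse than short ones. We study long-run reward with $N$ identical arms and binary actions, in two settings. In the two-state example used to motivate flexibility, committed budgets recover only a $\Theta(1/F)$ share of the full benefit, up to an additive $O(N^{-1/2})$. For locally unstable arms with positive transitions and explicit nondegeneracy conditions, we bound the gap to the linear programming relaxation from both sides, for every $F$ at least the number of states. The bounds match up to constants, including one in an exponent. They reveal a sharp threshold at $L=\log N/(2\log\rho)$, where $\rho>1$ is the growth rate of the instability. Windows up to $(1-\varepsilon)L$ leave a superpolynomially small gap. Windows beyond $(1+\varepsilon)L$ lose $\Theta(\sqrt N)$ per round, the same order as a fixed budget. Choosing adaptively when to revise the schedule does not move this threshold.

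## 1 Introduction

Restless multi-armed bandits (RMABs) describe a planner who repeatedly shares a scarce resource among $N$ independent Markov processes, such as patients in a health program or machines awaiting repair. The classical model permits $B$ interventions per round. Rodriguez-Diaz et al. (2023) proposed pooling $FB$ interventions over a window of $F$ rounds. Their Theorem 1 gives a two-state example in which a window spanning the whole horizon strictly increases reward.

To optimize over such policies, they replace the pooled constraint by per-round limits $b_t$ with $\sum_t b_t\le FB$. The two constraints agree on each sample path. In the resulting program (their Eqs. 4–7), however, the $b_t$ are numbers chosen before the arms move. We call such budgets *committed*. Their algorithm re-solves a relaxation of this program every round, but an organization that must announce its shifts in advance cannot do so.

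We ask how much of the value of flexibility survives commitment. Our contributions are: (i) in the two-state example, we show that committed windows gain $\Theta(\sqrt N/F)$ per round up to an additive constant, so a single long window captures a vanishing share of the $\Theta(\sqrt N)$ benefit; (ii) for regular unstable arms (§4.1), we prove a lower bound for all committed policies and give a matching policy, with a threshold at $F=\log N/(2\log\rho)$; (iii) for the same arms, we show that adaptively timed revisions obey the same threshold; and (iv) we give an explicit three-state instance of this kind.

## 2 Related Work

Our benchmark is the linear programming (LP) relaxation of Whittle (1988), whose asymptotic tightness was first studied by Weber and Weiss (1990). Gast, Gaujal, and Yan (2021) obtain exponentially small gaps under nondegeneracy and a global attractor condition. The closest result to ours is by Hong et al. (2024). For a fixed budget and a nondegenerate, aperiodic unichain LP solution, they prove an exponentially small gap under local stability. They also prove a total gap of $\Omega(\sqrt N)$ for a class of locally unstable instances. The extension to weakly coupled MDPs by Hong et al. (2026) again assumes fixed budgets and local stability. Our lower bounds hold against planners who also choose the budgets, and they locate the point at which that power removes the $\sqrt N$ barrier.

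Several of our ideas have earlier sources. The threshold is analogous to the data-rate theorems of control theory (Tatikonda and Mitter 2004; Nair and Evans 2004). Our policy uses the alignment step of Yan (2024) and of Goldsztajn and Avrachenkov (2024), which we apply to a moving target. Yan, Wang, and Ying (2024) use Gaussian approximations for degenerate RMABs. Ours leads to a reflected autoregression of the kind studied by Boxma, Mandjes, and Reed (2016), which we analyze with zero-mean multipliers in the spirit of Rockafellar and Wets (1976). The optimality of regular open-loop schedules is a classical theme in queueing (Hajek 1985).

## 3 Committed Budget RMABs

### 3.1 Background: Restless Bandits and the LP Bound

There are $N$ identical arms with $d$ states, actions $a\in\{0,1\}$, rewards $r(s,a)$, and next-state distributions $P(s,a)\in\mathbb R^d$. Action 1 is a *pull* and costs one unit. The nominal budget $B=\alpha N$ is an integer, with $\alpha\in(0,1)$ fixed. Policies may be randomized and history-dependent.

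The LP relaxation maximizes $\sum_{s,a}r(s,a)y(s,a)$ over probability vectors $y$ satisfying

$$\sum_{s,a}y(s,a)P(s,a)=y(\cdot,0)+y(\cdot,1),\qquad \sum_s y(s,1)\le\alpha .$$

Let $r^*$ be its value. The *gap* of a class of policies is

$$Nr^*-\limsup_{H\to\infty}\frac1H\,\big(\text{best expected total reward in $H$ rounds}\big).$$

Gaps are thus per round and summed over arms. The initial state is arbitrary.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on $(P,r,\alpha)$ and never on $N$, $F$ or $H$. All results are for $N$ larger than such a constant, and $\|\cdot\|$ is the $\ell_1$ norm.

### 3.2 Definition

Take $H$ to be a multiple of $F$ and divide the horizon into consecutive windows of length $F$.

- A **pooled** policy makes at most $FB$ pulls in each window.
- A **committed** policy sees the state in the first round of a window and then chooses real budgets $b_t\ge0$ for all rounds of that window, with sum at most $FB$. It makes at most $b_t$ pulls in round $t$, choosing the arms adaptively.

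We may assume that the $b_t$ sum to exactly $FB$. Denote the two gaps by $\Delta_F^{\rm pool}$ and $\Delta_F^{\rm com}$, and the fixed-budget gap by $\Delta_1$. Then $\Delta_F^{\rm pool}\le\Delta_F^{\rm com}\le\Delta_1$. We write $F=\infty$ for the single window $F=H$.

### 3.3 Benefit of Committed Budgets

In the example of Rodriguez-Diaz et al., each arm is good or bad. A pulled arm is good in the next round. Without a pull, a bad arm stays bad and a good arm turns bad with probability $p$. The reward is the number of arms that are good in the next round.

Fix a rational $p\in(0,1)$, and put $q=1-p$ and $\alpha=p/(1+p)$. Then $r^*=1/(1+p)$. Pulling exactly the bad arms earns $Nr^*$ and spends $B$ per round in the long run. By the ergodic theorem, a pooled budget sustains this for $H-o(H)$ rounds, so $\Delta_\infty^{\rm pool}=0$. The full benefit of flexibility is therefore $\Delta_1$.

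**Theorem 1.** *In this example, let $\kappa=\mathbb E\sup_{k\ge0}\sum_{j=0}^{k-1}q^jg_j>0$, where the $g_j$ are independent standard Gaussians. Then*

$$\Delta_1=\kappa q\sqrt{\frac{pqN}{1+p}}+O(1),$$

*and for every $2\le F\le\infty$,*

$$\frac{c\,\Delta_1}{F}-C\;\le\;\Delta_1-\Delta_F^{\rm com}\;\le\;\frac{\Delta_1}{pF}+C .$$

The proof is in Appendix A. With $F=H\to\infty$, pooling gains $\Theta(\sqrt N)$ per round, while the exact optimum of the program with budget variables gains only $O(1)$.

## 4 Planning Under Committed Budgets

The example above has a degenerate LP solution. We now turn to nondegenerate instances. In the locally stable case, Hong et al. (2024) leave flexibility only an exponentially small gap to close, so we study the unstable case.

### 4.1 A Sharp Threshold

Call an instance *regular* if it satisfies the following three conditions.

**(A1)** Every transition probability is at least some $\gamma>0$.

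**(A2)** The LP has a unique solution $y^*$. It spends the whole budget and uses both actions in exactly one state $\tilde s$.

Let $x^*$ be the state marginal of $y^*$, and let $S^+$ be the set of states in which $y^*$ always pulls. Define

$$v=P(\tilde s,1)-P(\tilde s,0),\qquad \Phi x=\sum_{s\in S^+}x(s)\big(P(s,1)-v\big)+\sum_{s\notin S^+}x(s)P(s,0).$$

The map $\Phi$ preserves $V=\{x:\sum_sx(s)=0\}$. On $V$ it is the local stability matrix of Hong et al. (2024).

**(A3)** The eigenvalues of $\Phi|_V$ are distinct, and $v,\Phi v,\dots,\Phi^{d-2}v$ span $V$.

Condition (A3) asks only that a discriminant and a determinant be nonzero. Let $\rho$ be the spectral radius of $\Phi|_V$. The instance is *unstable* if $\rho>1$, and we then set

$$L=\frac{\log N}{2\log\rho}.$$

This is the time that a fluctuation of size $\sqrt N$ takes to grow to size $N$.

**Theorem 2.** *For every regular unstable instance and every finite $F\ge d$,*

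$$\frac{c\sqrt N}{F}\Big[(F-L)^++e^{-CN\rho^{-2F}}\Big]\;\le\;\Delta_F^{\rm com}\;\le\;\frac{C\sqrt N}{F}\Big[(F-L)^++e^{-cN\rho^{-2F}}\Big].$$

*Moreover, $\Delta_1$ and $\Delta_\infty^{\rm com}$ are both $\Theta(\sqrt N)$, while $\Delta_F^{\rm pool}\le Ce^{-cN}$ for all $F\ge d$.*

For fixed $\varepsilon>0$, the committed gap is at most $C\sqrt N e^{-cN^\varepsilon}$ when $d\le F\le(1-\varepsilon)L$. It is $\Theta(\sqrt N)$ when $F\ge(1+\varepsilon)L$. We prove the lower bounds in §4.2 and the upper bounds in §4.3. Both use the following two identities.

**Regret.** Let $X_t(s)$ and $Y_t(s,a)$ be the state and state-action counts in round $t$, and let $u_t=b_t-B$. By (A2) and strict complementarity (Goldman and Tucker 1956), there is a dual solution $(r_0,\mu,f)$ with $r^*=r_0+\mu\alpha$ and $\mu>0$ whose reduced costs

$$\chi(s,a)=r_0+\mu a+f(s)-P(s,a)\cdot f-r(s,a)$$

vanish on the support of $y^*$ and are positive elsewhere. Define the *regret*

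$$\ell_t=\sum_{s,a}\chi(s,a)Y_t(s,a)+\mu\Big(b_t-\sum_sY_t(s,1)\Big)\ge0 .$$

The terms in $f$ telescope in expectation, so

$$HNr^*-\mathbb E[\text{total reward}]=\sum_{t<H}\mathbb E\ell_t-\mu\sum_{t<H}\mathbb Eu_t+O(N).\tag{1}$$

For committed policies $\sum_t u_t=0$, so it suffices to bound average regret.

**Dynamics.** Let $Y^\circ(X,b)$ be the state-action counts obtained from $X$ by pulling every arm in $S^+$, pulling $b-\sum_{s\in S^+}X(s)$ arms in $\tilde s$, and pulling nothing else. We regard $Y^\circ$ as a linear map, so its entries may be negative. It satisfies $Y^\circ(x^*,\alpha)=y^*$, and its mean next state is $\Phi X+vb$.

Actual counts differ from $Y^\circ(X_t,b_t)$ only through unused budget and actions outside the support of $y^*$. Hence $\|Y_t-Y^\circ(X_t,b_t)\|\le C\ell_t$. With $x_t=X_t-Nx^*\in V$, every policy therefore satisfies

$$x_{t+1}=\Phi x_t+vu_t+\eta_t+\xi_{t+1},\qquad\|\eta_t\|\le C\ell_t.\tag{2}$$

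Here $\xi_{t+1}$ is the transition noise. Given the history through the actions of round $t$, it has mean zero and expected norm at most $C\sqrt N$.

### 4.2 The Lower Bound

Choose a nonzero complex linear functional $w$ on $V$ with $w\Phi=\lambda w$ and $|\lambda|=\rho$. Scale it so that $\operatorname{Re}w\ne0$. Put $z_t=w(x_t)$, so that $|z_t|\le C_0N$ for a constant $C_0$. Unrolling (2) for $j$ rounds gives

$$z_t+\sum_{k<j}\lambda^{-k-1}w(v)u_{t+k}=\lambda^{-j}z_{t+j}-\sum_{k<j}\lambda^{-k-1}w(\eta_{t+k}+\xi_{t+k+1}).\tag{3}$$

Budgets chosen before $z_t$ is seen cannot cancel its noise, as the next lemma shows.

**Lemma 1.** *There is $\delta_0>0$ with the following property. Condition on the history through the actions of round $t-1$. For every $a\in\mathbb C$ and $0\le\theta\le\delta_0N$,*

$$\Pr\big(|z_t+a|\ge\theta+\sqrt N\big)\ge c\,e^{-C\theta^2/N}.$$

*Proof.* The variable $\operatorname{Re}(z_t+a)$ is a constant plus a sum of $N$ independent centered variables. Their laws come from a fixed finite family and have positive variance by (A1). Changing signs if necessary, assume that the constant is nonnegative.

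By the Berry–Esseen theorem, there are $n_0$ and $c_0>0$ such that any $k\ge n_0$ of these variables have sum at least $c_0\sqrt k$ with probability at least $1/4$. Let $m=\lceil2(\theta+\sqrt N)^2/(c_0^2N)\rceil$. For small $\delta_0$ and large $N$ we have $m\le N/n_0$. Split the variables into $m$ groups, each of size at least $\lfloor N/m\rfloor\ge N/(2m)$. With probability at least $4^{-m}$ every group meets its bound, and the total is then at least $c_0\sqrt{Nm/2}\ge\theta+\sqrt N$. Finally, $m\le C+C\theta^2/N$. □

*Proof of the lower bounds in Theorem 2.* Number the rounds of one window $0,\dots,F-1$. Fix a constant $j_0\ge1$ with $C_0\rho^{-j_0}\le\delta_0$, and first suppose that $F>j_0$.

Take $j_0\le j\le F-1$ and $t=F-j$. Let $a$ be the sum on the left of (3). It is determined in round 0, and $t\ge1$. Taking expectations in (3) given the history $\mathcal H_t$ through $X_t$ removes the future noise:

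$$|z_t+a|\le C_0N\rho^{-j}+C\sum_{k<j}\rho^{-k}\,\mathbb E[\ell_{t+k}\mid\mathcal H_t].$$

Lemma 1 with $\theta=C_0N\rho^{-j}$ now gives

$$\sum_{k<j}\rho^{-k}\,\mathbb E\ell_{t+k}\ge c\sqrt N\,e^{-CN\rho^{-2j}}.$$

Sum over $j$. Each regret receives total weight at most $\rho/(\rho-1)$, so

$$\sum_{t<F}\mathbb E\ell_t\ge c\sqrt N\sum_{j=j_0}^{F-1}e^{-CN\rho^{-2j}}.\tag{4}$$

The last term of the sum is $e^{-C\rho^2N\rho^{-2F}}$. For large $N$, at least $(F-L)^+$ indices satisfy $j\ge L-1$, and each contributes at least $e^{-C\rho^2}$. These two observations prove the bound for $F>j_0$. Taking $F=H$ in (4) also gives $\Delta_1\ge\Delta^{\rm com}_\infty\ge c\sqrt N$.

Now let $F\le j_0$, so that $(F-L)^+=0$, and fix $s\neq\tilde s$. In each window after the first, with probability at least $\gamma^{NF}$ all arms are in state $s$ throughout. The LP action then calls for $0$ or $FN$ pulls, while the budget is $\alpha FN$, so the regret is at least $cN$. The gap is thus at least $cNe^{-CN}$, which suffices. □

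### 4.3 A Matching Policy

Our policy lets small fluctuations near the end of a window grow, which incurs no regret. It then cancels them through the schedule of the next window. It pays to suppress only the fluctuations that would grow too large before then.

**Lemma 2.** *There is a linear map $U:V\to\mathbb R^d$ such that $u=U(x)$ satisfies*

$$\sum_{k<d}u_k=0,\qquad \Phi^dx+\sum_{k<d}\Phi^{d-1-k}v\,u_k=0 .$$

*Proof.* If $\Phi x=x$ for a nonzero $x\in V$, then $y^*+\epsilon Y^\circ(x,0)$ is a second LP optimum for small $\epsilon$, contradicting (A2). So $\Phi-I$ is invertible on $V$. As $u$ ranges over sequences with sum zero, $\sum_k\Phi^{d-1-k}vu_k$ ranges over the span of $(\Phi-I)\Phi^kv$ for $0\le k\le d-2$. By (A3), this span is $V$. □

The policy maintains a positive target vector $M$ of total mass $N$. The number of arms not aligned with it is

$$D(X,M)=N\Big(1-\min_s\frac{X(s)}{M(s)}\Big).$$

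Since $X$ and $M$ have equal mass, $\|X-M\|\le2D(X,M)$.

Let $J=\min(F-1,\lfloor L\rfloor)$. For a small constant $\delta>0$, the tolerance with $j$ rounds remaining is

$$\theta_j=\delta N\rho^{-(J+j)/2}\quad(0\le j\le J),\qquad\theta_j=0\quad(j>J).$$

These values satisfy $\sum_j\rho^j\theta_j\le C\delta N$.

**Algorithm 1: DRIFT-AND-CORRECT**

Start with $M=Nx^*$. In each window:

1. Compute $u=U(M-Nx^*)$. If $F\le L+1$, round $u$ to integers with sum zero, changing each entry by at most 1.
2. Commit to $b_t=B+u_t$ for $t<d$, and to $b_t=B$ afterwards.
3. For $t=0,\dots,F-1$:
   - Let $\beta=\min_sX_t(s)/M(s)$. Pull $\lfloor\beta\,Y^\circ(M,b_t)(s,1)\rfloor$ arms in each state $s$.
   - Set $M\leftarrow\Phi M+vb_t$ and observe $X_{t+1}$.
   - If $D(X_{t+1},M)\le\theta_{F-1-t}$, reset $M\leftarrow X_{t+1}$.

After preprocessing, each round takes $O(d^2)$ arithmetic operations on the state counts.

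*Proof of the upper bounds in Theorem 2.* Let $M_t$ be the target at the start of round $t$, and let $D_t=D(X_t,M_t)$.

**Feasibility.** Within a window, $a_t=M_t-Nx^*$ satisfies

$$a_{t+1}=\Phi a_t+vu_t+\zeta_{t+1},\qquad\|\zeta_{t+1}\|\le2\theta_{F-1-t},$$

where $\zeta_{t+1}$ is the effect of a reset. By (A3), $\|\Phi^k|_V\|\le C\rho^k$. By linearity, $a_t$ is a sum of three terms.

- The response to $a_0$ and the unrounded $u$ has norm at most $C\|a_0\|$. By Lemma 2 it vanishes for $t\ge d$.
- The response to rounding occurs only if $F\le L+1$. It has norm at most $C\rho^F\le C\sqrt N$.
- The response to resets has norm at most $C\sum_j\rho^j\theta_j\le C\delta N$.

These constants do not depend on $\delta$. Since $F\ge d$, for large $N$ every window ends with $\|a_F\|\le C\delta N$, with a constant independent of $a_0$. By induction, $\|a_t\|+|u_t|\le C\delta N$ at all times on every sample path.

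Fix $\delta$ small enough that this forces $M_t>0$ and $Y^\circ(M_t,b_t)\ge0$. Then $0\le b_t\le N$. Since $\beta\le1$ and $\beta M_t\le X_t$, the prescribed pulls are feasible.

**Regret in one round.** Before taking floors, the policy applies $\beta Y^\circ(M_t,b_t)$ to the aligned arms and leaves the other $D_t$ arms passive. Its unused budget is $(1-\beta)b_t\le D_t$. Hence

$$\ell_t\le C(D_t+1).\tag{5}$$

If $F\le L+1$, we can drop the $+1$ after the initial round. In that case every tolerance is at least $\delta\sqrt N\ge1$, so either $D_t>1$ or $D_t=0$. If $D_t=0$, then $M_t=X_t$ and $b_t$ are integral, and $\ell_t=0$.

**Contraction.** Let $\bar M=\Phi M_t+vb_t$. By (A1), its entries lie in $[\gamma N,N]$, and

$$X_{t+1}(s)\ge\beta\bar M(s)+\gamma D_t-\|\xi_{t+1}\|-d .$$

Dividing by $\bar M(s)$ gives

$$D(X_{t+1},\bar M)\le(1-\gamma)D_t+\Xi,\qquad\Xi=(\|\xi_{t+1}\|+d)/\gamma .$$

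Write $\theta=\theta_{F-1-t}$. A reset makes $D_{t+1}=0$. Without a reset, $D_{t+1}>\theta$. If in addition $\Xi\le\gamma\theta/2$, then $\Xi\le\gamma D_{t+1}/2$, and rearranging gives $D_{t+1}\le(1-\gamma/2)D_t$. In all cases,

$$D_{t+1}\le(1-\gamma/2)D_t+\Xi\,\mathbf 1\{\Xi>\gamma\theta/2\}.\tag{6}$$

By Hoeffding's inequality, the last term has expectation at most $C\sqrt Ne^{-c\theta^2/N}$.

**Summation.** Sum (6) over the horizon. The long-run expected sum of $D_t$ per window is at most

$$C\sqrt N\sum_{j<F}e^{-c\theta_j^2/N}\le C\sqrt N\Big[(F-1-J)+e^{-cN\rho^{-2J}}\Big].$$

Here we used $\theta_j^2/N=\delta^2N\rho^{-2J}\rho^{J-j}$ for $j\le J$, together with $N\rho^{-2J}\ge1$. Now $F-1-J\le(F-L)^+$ and $J\le F$, which gives the stated bound. When $F>L+1$, the extra constant in (5) is absorbed, because $\sqrt N(F-L)/F\ge\sqrt N/(L+1)\ge1$.

Setting all tolerances to zero keeps $M=Nx^*$ and $b_t=B$. Then (5) and (6) give $\Delta_1\le C\sqrt N$. Finally, the argument does not require successive windows to have equal lengths. A pooled window of length $F\ge d$ can be divided into committed windows with lengths in $[d,2d-1]$, which gives $\Delta^{\rm pool}_F\le Ce^{-cN}$. □

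### 4.4 Revising the Schedule on Demand

A planner might try to save revisions by making them only after unlucky transitions. To model this, let the planner hold a plan of budgets for all remaining rounds. After seeing the state in any round, it may *revise* the entire plan, including that round's budget. We require only that the budgets in force total at most $HB$ in expectation, and that the expected number of revisions be at most $\nu H$. Let $\Delta^{\rm rev}_\nu$ be the resulting gap.

**Theorem 3.** *Fix a regular unstable instance and $\varepsilon\in(0,1)$. There is $c_\varepsilon>0$ such that, for all $N$ sufficiently large in terms of $\varepsilon$,*

$$\Delta^{\rm rev}_\nu\ge c_\varepsilon\sqrt N\quad\text{if }\nu\le\frac{1-\varepsilon}{L},\qquad\qquad\Delta^{\rm rev}_\nu\le\frac{C\sqrt N}{\log N}\quad\text{if }\nu\ge\frac1L .$$

*Proof.* The upper bound is Theorem 2 with $F=\lceil L\rceil$.

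For the lower bound, (1) again reduces the task to bounding average regret. Let $n=\lceil L\rceil$. Let $\psi_t$ be the left side of (3) with $j=n$, evaluated on the plan held in round $t-1$. For any fixed $R$, Lemma 1 gives $p_R>0$ such that $|\psi_t|>R\sqrt N$ has conditional probability at least $p_R$.

Fix an integer $K$ and a round $t\geq1$. Let $\tau$ be the first round in $[t,t+K)$ with $|\psi_\tau|>R\sqrt N$, or $\infty$ if there is none. Then $\Pr(\tau=\infty)\le(1-p_R)^K$.

Let $E_t$ be the event that no revision occurs in $[t,t+K+n)$. On $E_t\cap\{\tau<\infty\}$, the plan defining $\psi_\tau$ is carried out, so (3) gives

$$R\sqrt N\le C_0\sqrt N+C\sum_{k<n}\rho^{-k}\big(\|\xi_{\tau+k+1}\|+\ell_{\tau+k}\big).$$

Since $\tau$ is a stopping time, $\mathbb E[\|\xi_{\tau+k+1}\|;\,\tau<\infty]\le C\sqrt N$. Therefore

$$R\sqrt N\,\Pr(E_t,\ \tau<\infty)\le C_1\sqrt N+C_1\sum_{i<K}\sum_{k<n}\rho^{-k}\,\mathbb E\ell_{t+i+k},\tag{7}$$

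where $C_1$ is independent of $R$ and $K$.

Choose $R=8C_1/\varepsilon$, and then $K$ with $(1-p_R)^K\le\varepsilon/4$. Average (7) over $1\le t\le H-K-n$ and let $H\to\infty$. Each revision spoils at most $K+n$ of the events $E_t$. For large $N$, their average probability is thus at least $1-\nu(K+n)\ge\varepsilon/2$. The left side of (7) then averages at least $2C_1\sqrt N$, so the average regret is at least $(1-1/\rho)\sqrt N/K$. □

## 5 A Three-State Domain

Take $\alpha=1/2$. Each state-action pair has a designated successor, reached with probability $10/12$. The other two states each have probability $1/12$.

| State | Successor if passive | Successor if pulled | Passive reward | Pull reward |
|---|---|---|---|---|
| 1 | 3 | 3 | 0 | 2 |
| 2 | 2 | 1 | 1 | 2 |
| 3 | 1 | 1 | 1 | 1 |

The LP objective equals $1+\sum_sy(s,1)-y(1,0)-y(3,1)\le3/2$. Equality requires a tight budget and $y(1,0)=y(3,1)=0$. The flow equations then have the unique solution

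$$\big(y(1,1),\,y(2,1),\,y(2,0),\,y(3,0)\big)=\tfrac1{114}(50,\,7,\,10,\,47).$$

So (A1) and (A2) hold, with $S^+=\{1\}$ and $\tilde s=2$. In the coordinates $(x(1),x(3))$ on $V$,

$$\Phi=\frac34\begin{pmatrix}-1&1\\1&0\end{pmatrix},\qquad v=\frac34\begin{pmatrix}1\\0\end{pmatrix}.$$

The eigenvalues are $\frac38(-1\pm\sqrt5)$, and $v,\Phi v$ are independent. Thus (A3) holds, $\rho\approx1.214$, and $L\approx2.58\ln N$.

By Theorem 2, committing three rounds at a time loses at most $Ce^{-cN}$ per round. Every policy that commits $\lceil3\ln N\rceil$ rounds at a time loses $\Omega(\sqrt N)$, although it may move budget over a much longer period.

## 6 Conclusion

Pooling a budget and scheduling it in advance are different problems. In both settings studied here, long committed windows lose $\Theta(\sqrt N)$ per round relative to pooling, so no solver for the committed program can recover that reward. For regular unstable arms, the revision rate needed for an $o(\sqrt N)$ gap is asymptotically $2\log\rho/\log N$. These bounds do not limit methods that re-solve every round, such as that of Rodriguez-Diaz et al., and they show why such methods need to re-solve. We have not treated heterogeneous arms, multiple actions, or the boundary case $\rho=1$.

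## References

Boxma, O.; Mandjes, M.; and Reed, J. 2016. On a class of reflected AR(1) processes. *Journal of Applied Probability*, 53(3).

Gast, N.; Gaujal, B.; and Yan, C. 2021. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

Goldman, A. J.; and Tucker, A. W. 1956. Theory of linear programming. In *Linear Inequalities and Related Systems*.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4).

Goldsztajn, D.; and Avrachenkov, K. 2024. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751.

Hajek, B. 1985. Extremal splittings of point processes. *Mathematics of Operations Research*, 10(4).

Hong, Y.; Xie, Q.; Chen, Y.; and Wang, W. 2024. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

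Hong, Y.; Zhang, X.; Xie, Q.; Chen, Y.; and Wang, W. 2026. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

Nair, G. N.; and Evans, R. J. 2004. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2).

Rockafellar, R. T.; and Wets, R. J.-B. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6.

Rodriguez-Diaz, P.; Killian, J. A.; Xu, L.; Suggala, A. S.; Taneja, A.; and Tambe, M. 2023. Flexible budgets in restless bandits: a primal-dual algorithm for efficient budget allocation. In *AAAI*.

Tatikonda, S.; and Mitter, S. 2004. Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7).

Weber, R. R.; and Weiss, G. 1990. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3).

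Whittle, P. 1988. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25(A).

Yan, C. 2024. An optimal-control approach to infinite-horizon restless bandits: achieving asymptotic optimality with minimal assumptions. In *IEEE CDC*.

Yan, C.; Wang, W.; and Ying, L. 2024. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

## A Theory

### A.1 Proof of Theorem 1

Write $\langle Z\rangle=H^{-1}\sum_{t<H}\mathbb EZ_t$. We omit boundary terms that tend to zero as $H\to\infty$ for fixed $N$. They do so uniformly in $F$ and in the policy, so the case $F=H$ is covered.

**Reduction to a backlog.** We may take the budgets to be integers in $[0,N]$ summing to $FB$: round down, cap at $N$, and raise entries as needed. We may also assume that all $b_t$ pulls are used, on bad arms first. Indeed, from $x$ good arms this rule produces $b_t+\mathrm{Bin}(\min(x,N-b_t),q)$ good arms. This stochastically dominates the outcome of any feasible action from at most $x$ good arms. Any other policy can therefore be run on a coupled, dominated copy that supplies the budgets.

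Let $W_t$ be the number of bad arms minus $b_t$, and let $u_t=b_t-B$. Then $W_t^+$ bad arms and $n_t=N-b_t-W_t^+$ good arms go unpulled. Since $p(N-B)=B$,

$$W_{t+1}=qW_t^+-e_{t+1}+\xi_{t+1},\qquad e_{t+1}=u_{t+1}+pu_t,\tag{8}$$

where $\xi_{t+1}$ is a centered $\mathrm{Bin}(n_t,p)$ variable. The conditional expected reward in round $t$ is $Nr^*-qW_t^++pu_t$. As $\langle u\rangle=0$, the policy's gap is $q\langle W^+\rangle$.

Averaging (8) gives $\langle W^-\rangle=p\langle W^+\rangle$. Taking absolute values in (8) then gives

$$q\langle|u|\rangle\le\langle|e|\rangle\le2\langle W^+\rangle+\sqrt N.\tag{9}$$

**Gaussian approximation.** The Wasserstein-1 distance between a centered $\mathrm{Bin}(n,p)$ variable and $\mathcal N(0,npq)$ is at most 1, by the mean central limit theorem (Goldstein 2010). We can therefore construct standard Gaussians $g_{t+1}$, each independent of the history through the actions of round $t$, with $\mathbb E|\xi_{t+1}-\sqrt{pqn_t}\,g_{t+1}|\le1$. Putting $\sigma=\sqrt{pq(N-B)}$, we get

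$$\mathbb E|\xi_{t+1}-\sigma g_{t+1}|\le1+C\,\mathbb E\big[|u_t|+W_t^+\big]/\sqrt N .$$

Define

$$\hat W_{t+1}=q\hat W_t^+-e_{t+1}/\sigma+g_{t+1}.\tag{10}$$

The map $x\mapsto qx^+$ is a contraction, so initial values do not affect averages. Comparing (8) with (10) and using (9) gives

$$\big|\langle W^+\rangle-\sigma\langle\hat W^+\rangle\big|\le C+C\langle W^+\rangle/\sqrt N.\tag{11}$$

This error is $O(1)$ whenever either quantity on the left is $O(\sqrt N)$. Averaging (10) also gives $\langle\hat W^-\rangle=p\langle\hat W^+\rangle$.

On a two-sided Gaussian sequence, $Q_t=\sup_{k\ge0}\sum_{j<k}q^jg_{t-j}$ is the stationary solution of $Q_t=(qQ_{t-1}+g_t)^+$. It has mean $\kappa$. Taking $u=0$ in (11) proves $\Delta_1=q\kappa\sigma+O(1)$.

**Upper bound on the benefit.** Let $I_t=\mathbf 1\{Q_t>0\}$ and

$$G_t=\sum_{k\ge0}q^kI_tI_{t+1}\cdots I_{t+k}.$$

Then $0\le G_t\le1/p$ and $G_t\le1+qG_{t+1}$. Since $Q_t=\sum_{k\ge0}q^kI_t\cdots I_{t-k}\,g_{t-k}$, stationarity gives $\mathbb E[G_tg_t]=\kappa$. Put $\bar G=\mathbb EG_0$ and $A=1-p\bar G$, and define

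$$\Lambda_t=\mathbb E[G_t\mid g_1,\dots,g_t]-\bar G,\qquad\Lambda_t'=\mathbb E[\Lambda_{t+1}\mid g_1,\dots,g_t].$$

These functions of $g_1,\dots,g_t$ satisfy

$$\Lambda_0=0,\qquad\mathbb E\Lambda_t=0,\qquad-\bar G\le\Lambda_t\le A/p,\qquad\Lambda_t-q\Lambda'_t\le A.$$

Number the rounds of a window $0,\dots,F-1$ and evaluate these functions on its noise. For $1\le t<F$, commitment makes $e_t$ independent of $g_1,\dots,g_t$. Hence $\mathbb E[\Lambda_te_t]=0$, and (10) gives

$$\mathbb E\big[\Lambda_t(\hat W_t-q\hat W_{t-1}^+)\big]=\kappa .$$

Multiply by $\omega_t=1-q^{F-t}$ and sum. Since $\Lambda_0=0$ and $\omega_F=0$,

$$\kappa\sum_{t=1}^{F-1}\omega_t=\sum_{t=0}^{F-1}\mathbb E\Big[(\omega_t\Lambda_t-q\omega_{t+1}\Lambda'_t)\,\hat W_t^+-\omega_t\Lambda_t\,\hat W_t^-\Big].$$

The coefficient of $\hat W_t^-$ is at most $\bar G$. The coefficient of $\hat W_t^+$ is

$$\omega_{t+1}(\Lambda_t-q\Lambda'_t)+(\omega_t-\omega_{t+1})\Lambda_t\le A\Big(\omega_{t+1}+\frac{\omega_t-\omega_{t+1}}p\Big)=A .$$

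Also $\sum_{t=1}^{F-1}\omega_t\ge F-1/p$. Averaging over windows gives

$$\kappa\Big(1-\frac1{pF}\Big)\le A\langle\hat W^+\rangle+\bar G\langle\hat W^-\rangle=\langle\hat W^+\rangle .$$

Either $\langle W^+\rangle\ge\kappa\sigma$, or the error in (11) is $O(1)$. In both cases the gap is at least $q\kappa\sigma(1-1/(pF))-C$, as required.

**Lower bound on the benefit.** The claim is trivial for $F=\infty$, so let $F\ge2$ be finite. The planner can sample $g_0$ from its conditional law given the transition into round 0 of the window. If $g_0\ge1$, it moves $\lfloor\sigma\rfloor$ units of budget from round 1 to round 0. Otherwise it uses $B$ throughout. Write $h=\mathbf 1\{g_0\ge1\}\lfloor\sigma\rfloor/\sigma$.

This transfer adds $-h$, $qh$ and $ph$ to the inputs of (10) in rounds 0, 1 and 2. When $F=2$, round 2 opens the next window. Let $\tilde Q_t=\hat W_t^++h$ in the first round of each window, and $\tilde Q_t=\hat W_t^+$ otherwise. Since $h>0$ implies $\hat W_0\ge0$,

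$$\tilde Q_t=(q\tilde Q_{t-1}+g_t+\iota_t)^+,$$

where $\iota_t$ equals a window's $ph$ two rounds after that window opens, and is zero otherwise.

Start $\tilde Q$ and $Q$ at the same value. Their difference $\phi_t=\tilde Q_t-Q_t$ satisfies $0\le\phi_t\le q\phi_{t-1}+\iota_t\le1$. It is zero whenever $g_t\le-qQ_{t-1}-1$. Therefore

$$\langle\phi\rangle\le\frac1F\,\mathbb E\big[h\,\mathbf 1\{g_2>-qQ_1-1\}\big].$$

It follows that

$$\langle\hat W^+\rangle=\kappa+\langle\phi\rangle-\frac{\mathbb Eh}F\le\kappa-\frac1{2F}\Pr\big(g_0\ge1,\ g_2\le-qQ_1-1\big).$$

The last probability is a positive constant depending only on $p$. By (11), $\Delta_F^{\rm com}\le\Delta_1-c\Delta_1/F+C$. □
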